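# CONVEX DUALITY AND UNIQUENESS FOR STATIONARY HAMILTON-JACOBI EQUATIONS WITH QUASICONCAVE-QUASICONVEX HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The duality theory of infinite horizon optimal control is extended from concave-convex Hamiltonians to quasiconcave-quasiconvex ones. The Hamiltonian is assumed to have a saddle point at the origin, and to satisfy standard continuity conditions and a sign condition along rays. The control problem may be nonconvex. Nevertheless, among the nonnegative lower semicontinuous viscosity solutions that vanish at the origin, the least and the greatest are convex: they are the value function and the conjugate of a dual value function. Uniqueness among all such solutions is therefore equivalent to uniqueness among the convex ones, and to conjugacy. Under a further condition excluding plateaus, which concave-convex Hamiltonians satisfy, the largest gap between two solutions is expressed through the sublevel sets of the value functions. This gives a necessary and sufficient condition for uniqueness with no compactness assumption. Applications include state constraints, nonconvex running costs, and a convexity criterion.

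*Key words and phrases.* Stationary Hamilton-Jacobi equation, quasiconcave-quasiconvex Hamiltonian, hidden convexity, dual problem, viscosity solution, duality gap.

## 1. INTRODUCTION

Convex duality enters optimal control through Lagrangians that are jointly convex in the state and the velocity, or equivalently through concave-convex Hamiltonians. On this assumption rest the conjugacy theorems of Rockafellar [15] and of Rockafellar and Wolenski [16]. So does the theorem of Goebel [12] that the stationary Hamilton-Jacobi equation has a unique convex solution exactly when the primal and dual value functions are conjugate.

In minimax theory, Sion [17] showed that only the convexity of level sets matters. We prove that the same is true of infinite horizon duality, although it is false on finite horizons. For Hamiltonians satisfying Assumption 1.1 below, the primal and dual value functions turn out to be convex. Moreover, for nonnegative solutions vanishing at the origin, these statements are equivalent:

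- The Hamilton-Jacobi equation has only one convex solution.
- It has only one lower semicontinuous viscosity solution, convex or not.
- The dual equation has either of these two properties.
- The two value functions are conjugate.

In the second part of the paper we add Assumption 3.1 and compute the duality gap. Its vanishing characterizes uniqueness. In [12], a criterion of this kind was obtained for convex solutions of convex problems, when both value functions have compact zero sets. All three restrictions are removed here. The last section contains applications.

The equation under study is

$$H(x,\partial f(x))=0\quad\text{for all }x\in\mathbb R^n. \tag{1.1}$$

The function $f:\mathbb R^n\to(-\infty,+\infty]$ is lower semicontinuous (lsc). The set $\partial f(x)$ consists of the gradients $\nabla\chi(x)$ of $C^1$ functions $\chi$ such that $f-\chi$ has a finite local minimum at $x$. For convex $f$, this is the usual subdifferential.

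We call $f$ a *supersolution* if $H(x,y)\ge0$ whenever $y\in\partial f(x)$, a *subsolution* if $H(x,y)\le0$ whenever $y\in\partial f(x)$, and a *solution* if it is both. This is the notion of Barron and Jensen [2] and Frankowska [8]. It agrees with that of [12] for convex functions, and includes all continuous viscosity solutions in the usual sense (see the remark after Lemma 2.5). A solution is *normalized* if $f\ge0$ and $f(0)=0$.

**Assumption 1.1** (Hamiltonian assumptions). The function $H:\mathbb R^{2n}\to\mathbb R$ is continuous, and:

(a) $H(\cdot,y)$ is quasiconcave for each $y$, and $H(x,\cdot)$ is quasiconvex for each $x$.

(b) $H(x,0)\le0\le H(0,y)$ for all $x,y$.

(c) For all $R,\delta>0$ there exists $\eta>0$ such that

$$|H(x,y)-H(x',y)|\le\delta\quad\text{if }|x|,|x'|\le R,\ \ (1+|y|)|x-x'|\le\eta, \tag{1.2}$$

$$|H(x,y)-H(x,y')|\le\delta\quad\text{if }|y|,|y'|\le R,\ \ (1+|x|)|y-y'|\le\eta. \tag{1.3}$$

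(d) For $0<\lambda<1$, $H(x,y)>0$ implies $H(\lambda x,y)>0$, and $H(x,y)<0$ implies $H(x,\lambda y)<0$.

Only the sign of $H$ enters the definitions above. It therefore suffices that the assumptions hold for some Hamiltonian of the same sign, for instance for the *truncation* $\max\{-1,\min\{1,H\}\}$. With this understanding, every Hamiltonian of [12] is covered; see Section 4.1.

### 1.1. Value functions of nonconvex problems

Consider the problem

$$\text{minimize }\int_0^{\infty}\ell(x(t),u(t))\,dt\quad\text{s.t.}\quad \dot x=F(x,u),\ \ u\in U,\ \ x(0)=\xi,$$

with the Hamiltonian $H(x,y)=\max_{u\in U}\{-y\cdot F(x,u)-\ell(x,u)\}$. Suppose that $U$ is compact, $F$ and $\ell\ge0$ are continuous, $F$ is Lipschitz in $x$ uniformly in $u$, and relaxed controls are allowed. Then (c) holds, and (b) holds if the origin is an equilibrium of zero cost. The optimal value is known to be the least nonnegative supersolution of (1.1); see Soravia [19]. We take this property as the definition of the *value function* $V$ for any Hamiltonian.

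A simple example shows what to expect. Let $|\dot x|\le1$ and $\ell(x)=|x|/(1+|x|)$, so that $H(x,y)=|y|-\ell(x)$. On a finite horizon with no terminal cost, the optimal value is bounded and nonconstant, hence not convex. Yet
$$V(x)=|x|-\log(1+|x|)$$
is convex.

No finite concave-convex function $G$ has the same sign as this $H$. Indeed, for a unit vector $e$, the positive concave functions $G(\cdot,e)$ and $G(\cdot,2e)$ would be constant, while $G(x,0)\to-\infty$ as $|x|\to\infty$. This contradicts $2G(x,e)\le G(x,0)+G(x,2e)$.

Informally, convexity appears because two trajectories need not be averaged at equal times. One can always advance the trajectory whose current cost is higher, and let the other wait. By quasiconvexity, the midpoint then pays no more per unit length than the moving point does. Proposition 4.4 is proved in this way.

### 1.2. The dual equation

The dual Hamiltonian
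$$\overline H(y,x)=-H(x,y),$$
in which $y$ is the state, again satisfies Assumption 1.1. Its least nonnegative supersolution is the *dual value function* $W$. To recover the conventions of [12], replace $y$ by $-y$ in $H$ and $W$.

For a proper, lsc, and convex $f$, the conjugate is $f^*(y)=\sup_x\{x\cdot y-f(x)\}$. The relations $y\in\partial f(x)$ and $x\in\partial f^*(y)$ are equivalent. Hence, as observed for solutions in [12],

$$f\text{ is a subsolution for }H\iff f^*\text{ is a supersolution for }\overline H, \tag{1.4}$$

and likewise with $H$ and $\overline H$ exchanged. Conjugacy reverses inequalities and preserves the conditions $f\ge0$, $f(0)=0$.

Rockafellar [15] proved $V=W^*$ for strictly concave, strictly convex Hamiltonians. For convex problems in one dimension, Goebel [11] described the gap between $V$ and $W^*$ through the saddle set.

### 1.3. Methods

The proofs in [12] pass through the finite horizon theory of [16] and Galbraith [9]. The example above closes that route, so we work directly with the stationary equation.

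The convexification of supersolutions is an idea of Alvarez, Lasry, and Lions [1]. The two-point maximum principle is due to Korevaar [14]; see also Giga, Goto, Ishii, and Sato [10]. Those works assume concavity conditions on the equation. We also use Perron's method in the form given by Ishii [13], inf-convolution as in [2], and strict subsolutions as in Fathi and Siconolfi [7].

Two standard facts will be used repeatedly.

**(F1)** Let $f_i$ be lsc. Let $f$ be their increasing limit, their locally uniform limit, or, when $f_i\ge0$, the lsc hull of their decreasing limit. If $y\in\partial f(x)$, then there exist $x_i\to x$ and $y_i\to y$ with $y_i\in\partial f_i(x_i)$ for large $i$.

To see this, choose $\chi$ so that the minimum of $f-\chi$ is strict, and minimize $f_i-\chi$ over a small closed ball. By the same argument, the lsc hull of the infimum of any family of nonnegative supersolutions is a supersolution. Thus every continuous Hamiltonian has a least nonnegative supersolution, possibly identically $+\infty$.

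**(F2)** Let $G$ be continuous and quasiconvex in $y$, and let $f$ be locally Lipschitz on an open set. Then $G(x,\nabla f(x))\le c$ almost everywhere in that set if and only if $G(x,y)\le c$ for all $x$ in it and all $y\in\partial f(x)$.

Indeed, each subgradient is a convex combination of limits of gradients taken outside any given null set [5, Theorem 2.5.1].

Below, $\mathbb B$ is the closed unit ball, and the indicator $I_S$ equals $0$ on $S$ and $+\infty$ elsewhere. We set $\rho(x)=\log(1+|x|^2)$, so that

$$|\nabla\rho(x)|\le1,\qquad(1+|x|)\,|\nabla\rho(x)|\le3. \tag{1.5}$$

## 2. CONVEXITY AND EQUIVALENCE

Assumption 1.1 is in force unless a statement lists its own hypotheses.

**Theorem 2.1** (convexity and equivalence). *Under Assumption 1.1, the functions $V$ and $W^*$ are convex normalized solutions of (1.1). Every normalized solution $f$, convex or not, satisfies*

$$V\le f\le W^*. \tag{2.1}$$

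*Dually, $W$ and $V^*$ are convex, and are the least and the greatest normalized solutions for $\overline H$. The following are equivalent:*

*(a) $V$ is the only convex normalized solution for $H$.*

*(b) $V$ is the only normalized solution for $H$.*

*(c) $W$ is the only convex normalized solution for $\overline H$.*

*(d) $W$ is the only normalized solution for $\overline H$.*

*(e) $V=W^*$.*

The proof is preceded by several lemmas, each of which also applies to $\overline H$. The first one requires no convexity in $y$.

**Lemma 2.2.** *Let $G$ be a continuous Hamiltonian that is quasiconcave in $x$ and satisfies (1.3). Then its least nonnegative supersolution $f$ is convex.*

*Proof.* For $\epsilon>0$, let
$$g_\epsilon(x)=\min\left\{\tfrac12(f+\epsilon\rho)(x_1)+\tfrac12(f+\epsilon\rho)(x_2)\ \middle|\ x_1+x_2=2x\right\}.$$
Since $f+\epsilon\rho$ is nonnegative with compact sublevel sets, the minimum is attained and $g_\epsilon$ is lsc. Let $g$ be the lsc hull of the decreasing limit of $g_\epsilon$ as $\epsilon\downarrow0$. We claim that $g$ is a supersolution.

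Let $y\in\partial g(x)$. By (F1), along a sequence $\epsilon\downarrow0$ there are $x_\epsilon\to x$ and $y_\epsilon\to y$ with $y_\epsilon\in\partial g_\epsilon(x_\epsilon)$. Let $x_1,x_2$ attain the minimum in $g_\epsilon(x_\epsilon)$. Varying one of these points at a time gives
$$y_\epsilon-\epsilon\nabla\rho(x_i)\in\partial f(x_i),\qquad i=1,2.$$
Fix $\delta>0$. By (1.3) and (1.5), $G(x_i,y_\epsilon)\ge-\delta$ for small $\epsilon$, however large $x_1,x_2$ may be. Quasiconcavity gives $G(x_\epsilon,y_\epsilon)\ge-\delta$. Hence $G(x,y)\ge0$, as claimed.

By minimality, $f\le g$. Thus $f$ is midpoint convex and, being lsc, convex. □

For $k=1,2,\dots$, let $V_k$ be the least nonnegative supersolution for
$$H_k(x,y)=\max\{H(x,y)+1/k,\ |y|-k\}.$$

**Lemma 2.3.** *The functions $V_k$ are convex, $k$-Lipschitz subsolutions for $H$. They vanish at $0$ and increase to $V$. Moreover,*

$$H(x,y)\le-1/k\quad\text{if }V_k(x)>0\text{ and }y\in\partial V_k(x). \tag{2.2}$$

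*Proof.* Lemma 2.2 applies to $H_k$, so $V_k$ is convex. As $H(0,\cdot)\ge0$, the function $k|x|$ is a supersolution for $H_k$. Thus $0\le V_k\le k|\cdot|$, and convexity makes $V_k$ Lipschitz with constant $k$.

By Alexandrov's theorem, for almost every $x_0$ there is a quadratic $q$ with $q(x_0)=V_k(x_0)$ and $q\ge V_k+|\cdot-x_0|^2$ near $x_0$. Suppose that $V_k(x_0)>0$ and $H(x_0,\nabla q(x_0))>-1/k$. For small $\epsilon$, replacing $V_k$ by $\min\{V_k,q-\epsilon\}$ near $x_0$ produces a smaller nonnegative supersolution for $H_k$, which is impossible. Now (F2), applied on the open set $\{V_k>0\}$, gives (2.2).

Where $V_k$ is zero and differentiable, its gradient vanishes, and $H(x,0)\le0$. By (F2) again, $V_k$ is a subsolution for $H$.

Since $H\le H_{k+1}\le H_k$, we have $V_k\le V_{k+1}\le V$. By (F1), the limit of $V_k$ is a supersolution for $H$, so it equals $V$. □

**Corollary 2.4.** *The functions $V$ and $W^*$ are convex normalized solutions. Every convex subsolution $f$ with $f(0)=0$ satisfies $f\le W^*$.*

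*Proof.* For $V$, combine Lemma 2.3 with (F1). The same holds for $W$ and $\overline H$, and (1.4) gives the claim about $W^*$. For $f$ as stated, $f^*$ is a nonnegative supersolution for $\overline H$. Hence $f^*\ge W$, and $f\le W^*$. □

Conjugacy says nothing about nonconvex subsolutions. To treat them, we first smooth them by means of a logarithmic kernel.

**Lemma 2.5.** *Let $G$ be continuous and quasiconvex in $y$, with $G(\cdot,0)\le0$, and let it satisfy (1.2). Let $f$ be a subsolution for $G$ with $f(0)<\infty$, and let $R,\delta>0$. Then there exist smooth functions $\varphi_j$ such that, on $R\mathbb B$,*
$$G(x,\nabla\varphi_j(x))\le\delta,\qquad\varphi_j\le f+1/j,\qquad\varphi_j\to f\ \text{ pointwise}.$$
*The convergence is uniform if $f$ is finite and continuous.*

*Proof.* Take $\eta\le1$ from (1.2), for $R+2$ and $\delta/2$. Define
$$\kappa_j(z)=\tfrac\eta4\log(1+j^2|z|^2),\qquad M_j=\min_{(R+2)\mathbb B}f+\tfrac\eta4\log(1+j^2\eta^2/4),$$
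$$f_j(x)=\min\Big\{M_j,\ \min_{|x'|\le R+2}\{f(x')+\kappa_j(x-x')\}\Big\}.$$
Note that $|z||\nabla\kappa_j(z)|\le\eta/2$. The functions $f_j$ are Lipschitz and, as $f$ is lsc, increase to $f$ on $(R+1)\mathbb B$. For continuous $f$, Dini's theorem gives uniform convergence.

Suppose that $|x|<R+1$ and $y=\nabla f_j(x)$ exists. If $f_j(x)=M_j$, then $y=0$. Otherwise a minimizer $x'$ satisfies $|x-x'|<\eta/2$, by the choice of $M_j$, and so is an interior point. Then
$$y=\nabla\kappa_j(x-x')\in\partial f(x'),\qquad(1+|y|)|x-x'|\le\eta.$$
In both cases $G(x,y)\le\delta/2$.

For fixed $j$, the gradients of $f_j$ are bounded. By uniform continuity there is $r>0$ such that $G(x,\nabla f_j(z))\le\delta$ for all $x\in R\mathbb B$ and almost all $z\in x+r\mathbb B$. The set $\{y\mid G(x,y)\le\delta\}$ is closed and convex. A sufficiently fine mollification of $f_j$ therefore serves as $\varphi_j$. □

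We remark that if $f$ is a continuous viscosity subsolution in the usual sense, then $-f$ is a subsolution in our sense for $H(x,-y)$. Lemma 2.5, applied to $-f$, and (F1), applied to $-\varphi_j$, show that $f$ is a subsolution in our sense for $H$.

**Lemma 2.6.** *Every subsolution $f$ with $f(0)=0$ satisfies $f\le W^*$.*

*Proof.* We construct the greatest such subsolution and show that it is convex.

For positive integers $i,k$, let $\mathcal F_{i,k}$ be the set of $k$-Lipschitz functions $\psi$ on $i\mathbb B$ with $\psi(0)=0$ and $H(x,\nabla\psi(x))\le1/i$ almost everywhere. It contains $0$ and is closed under finite maxima. By (F1) and (F2), it is closed under uniform limits. Hence it has a greatest element $d_{i,k}\ge0$.

Suppose that $\chi$ is smooth and $d_{i,k}-\chi$ attains its minimum $m$ over $i\mathbb B$ at some $z\ne0$. Then

$$|\nabla\chi(z)|<k\quad\text{implies}\quad H(z,\nabla\chi(z))\ge1/i. \tag{2.3}$$

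Otherwise $\max\{d_{i,k},\ \chi+m+\epsilon-|\cdot-z|^2\}$ would belong to $\mathcal F_{i,k}$ for small $\epsilon$, and exceed $d_{i,k}$ at $z$.

Let $d_i=\sup_kd_{i,k}$ on $i\mathbb B$, and $d_i=+\infty$ elsewhere. The functions $d_i$ decrease with $i$; let $d$ be the lsc hull of their limit. By (F2) and two applications of (F1), $d$ is a subsolution. Also $d\ge0$ and $d(0)=0$. We claim that every $f$ as in the lemma satisfies

$$2f\Big(\frac{x_1+x_2}2\Big)\le d(x_1)+d(x_2)\quad\text{for all }x_1,x_2. \tag{2.4}$$

By Assumption 1.1(d), $f$ is a subsolution for $G(x,y)=\max\{H(x,y),H(2x,y)\}$. Apply Lemma 2.5 to $G$, with $R=i$ and $\delta=1/(2i)$. Put $\varphi=\varphi_j-\varphi_j(0)$, and take $k>\max_{i\mathbb B}|\nabla\varphi|$. Let $z_1,z_2\in i\mathbb B$ maximize

$$2\varphi\Big(\frac{z_1+z_2}2\Big)-d_{i,k}(z_1)-d_{i,k}(z_2). \tag{2.5}$$

Write $z=(z_1+z_2)/2$ and $y=\nabla\varphi(z)$.

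If $z_1$ and $z_2$ are both nonzero, (2.3) gives $H(z_1,y)\ge1/i$ and $H(z_2,y)\ge1/i$. Quasiconcavity yields $H(z,y)\ge1/i$, contrary to the choice of $\varphi$. So one of the points, say $z_2$, is $0$. By the definition of $G$, the function $2\varphi(\cdot/2)$ belongs to $\mathcal F_{i,k}$. Hence the maximum of (2.5) is at most $0$.

Bounding $d_{i,k}$ by $d_i$ and letting $j\to\infty$ gives (2.4) with $d_i$ in place of $d$. Letting $i\to\infty$ and using the lower semicontinuity of $f$ proves (2.4).

The choice $f=d$ in (2.4) shows that $d$ is convex, so $d\le W^*$ by Corollary 2.4. The choice $x_1=x_2$ gives $f\le d$. □

*Proof of Theorem 2.1.* The first assertion is in Corollary 2.4. The lower bound in (2.1) is the definition of $V$, and the upper bound is Lemma 2.6. As both bounds are convex normalized solutions, each of (a) and (b) is equivalent to $V=W^*$. By symmetry, each of (c) and (d) is equivalent to $W=V^*$, which is the same condition. □

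We close this section with two comments on the assumptions. First, quasiconcavity is necessary if convexity is to survive some simple changes of the control problem. The Hamiltonian (2.6) below corresponds to adding an affine function of the velocity to the cost, and allowing jumps at the price $\epsilon$ per unit length.

**Proposition 2.7.** *A continuous $H$ satisfying (1.3) is quasiconcave in $x$ if and only if, for all $y_0\in\mathbb R^n$, $c\in\mathbb R$, and $\epsilon>0$, the least nonnegative supersolution for*

$$\max\{H(x,y+y_0)-c,\ |y|-\epsilon\} \tag{2.6}$$

*is convex.*

*Proof.* One implication is Lemma 2.2. For the other, suppose that $H(x_i,y_0)>c$ for $i=1,2$. For small $\epsilon$, the indicator of $\{x_1,x_2\}$ is a supersolution for (2.6). The least nonnegative supersolution, being convex, then vanishes on the segment $[x_1,x_2]$. It has $0$ as a subgradient there, so $H(\cdot,y_0)\ge c$ on that segment. □

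Second, the continuity conditions in (c) cannot be omitted. For $n=2$, with subscripts now denoting coordinates, let
$$H(x,y)=|s|-x_1s-|x_2|,\qquad s=\operatorname{sign}(y_1)\sqrt{|y_1|}.$$
This function is continuous, concave in $x$, and convex in $s$, and it satisfies (a), (b), and (d). Direct calculation shows that the lsc convex functions determined by $x_2^2/(1+x_1)$ on $x_1>-1$, and by $x_2^2/(1-x_1)$ on $x_1<1$, are both normalized solutions. The only nonnegative convex function below both is $0$, which is not a supersolution. Thus $V$ is not convex.

## 3. THE DUALITY GAP AND CONDITIONS FOR UNIQUENESS

This section determines when the statements of Theorem 2.1 hold. Consider the closed convex sets
$$C_0=\{x\mid V(x)=0\},\qquad D_0=\{y\mid W(y)=0\}.$$
Since $0\in\partial V(x)$ for $x\in C_0$, and similarly for $W$,

$$C_0\subset\{x\mid H(x,0)=0\},\qquad D_0\subset\{y\mid H(0,y)=0\}. \tag{3.1}$$

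Quasiconvexity permits plateaus, which are a separate source of nonuniqueness. For $n=1$ and $H(x,y)=\min\{|y|,1\}-\min\{|x|,1\}$, we have $C_0=D_0=\{0\}$. Yet on $x>1$ the equation only asks that $|f'|\ge1$. The next condition rules this out. It is verified in Section 4 for concave-convex Hamiltonians and for the other examples treated there.

**Assumption 3.1** (no plateaus). For all $R,\delta>0$ and $\lambda\in(0,1)$ there exists $\delta'>0$ such that
$$|x|,|y''|\le R,\quad H(\lambda x,y')\le\delta',\quad H(x,y'')\le-\delta\qquad\text{imply}\qquad H\Big(x,\frac{y'+y''}2\Big)<0.$$
The same holds for $\overline H$.

For $a\ge0$, write $V^a=V+I_{\{V\le a\}}$ and $W^a=W+I_{\{W\le a\}}$.

**Lemma 3.2.** *Under Assumption 1.1, $V^a$ is a supersolution.*

*Proof.* The convex functions $\max\{V,\ jV-(j-1)a\}$ increase to $V^a$ as $j\to\infty$. By the chain rule, each of their subgradients at $x$ has the form $ty$, with $t\ge1$ and $y\in\partial V(x)$. Assumption 1.1(d) and $H(x,y)\ge0$ give $H(x,ty)\ge0$. Now apply (F1). □

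**Lemma 3.3** (comparison). *Let Assumptions 1.1 and 3.1 hold, and let $0<\epsilon\le a$. Let $f$ be a convex subsolution with $f(0)=0$ that is bounded above on $\{V\le a\}$. Then*
$$\sup_{V\le a}(f-V)=\sup_{V\le\epsilon}(f-V).$$

*Proof.* For $\lambda\in(0,1)$, let $f_\lambda(x)=f(\lambda x)/\lambda$. Then $f_\lambda\le f$, and $f_\lambda\to f$ pointwise as $\lambda\uparrow1$. It is enough to show that the finite number
$$s=\sup_{V\le a}(f_\lambda-V)$$
does not exceed $\sup_{V\le\epsilon}(f-V)$.

Fix $\tau\in(0,\epsilon/5)$ and make the following choices, in order.

- Choose $x_0$ with $V(x_0)\le a$ and $f_\lambda(x_0)-V(x_0)>s-\tau$.
- Choose $k$ with $V_k(x_0)>V(x_0)-\tau$.
- Choose $\beta\in(0,1]$ with $\beta\rho(x_0)<\tau$, so small that
$$H(x,p-\beta\nabla\rho(x))\le-\frac1{2k}\quad\text{if }V_k(x)>0,\ p\in\partial V_k(x). \tag{3.2}$$
This is possible by (2.2), (1.3), and (1.5), since $|p|\le k$.
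- Choose $R\ge\max\{k+1,|x_0|\}$ with $\beta\log(1+R^2)>5\tau$, and take $\delta'$ from Assumption 3.1, for $\delta=1/(2k)$.

Applying Lemma 2.5 to $f$ and rescaling gives a smooth $\varphi$ such that $\varphi(x_0)>f_\lambda(x_0)-\tau$ and, on $R\mathbb B$,
$$H(\lambda x,\nabla\varphi(x))\le\delta',\qquad\varphi\le f_\lambda+\tau.$$

Let $x$ maximize the upper semicontinuous function
$$\Psi=\varphi+V_k-\beta\rho-2V^a$$
over $R\mathbb B$. Our choices give $\Psi(x)\ge\Psi(x_0)>s-4\tau$. As $\varphi(x)-V(x)\le s+\tau$, it follows that

$$V(x)-V_k(x)+\beta\rho(x)<5\tau. \tag{3.3}$$

In particular, $|x|<R$. Hence, for any $p\in\partial V_k(x)$,
$$y=\tfrac12\nabla\varphi(x)+\tfrac12\big(p-\beta\nabla\rho(x)\big)\in\partial V^a(x),$$
and $H(x,y)\ge0$ by Lemma 3.2. If $V_k(x)$ were positive, (3.2) and Assumption 3.1 would give $H(x,y)<0$. Thus $V_k(x)=0$, and (3.3) yields $V(x)<\epsilon$. Finally,
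$$f(x)-V(x)\ge\varphi(x)-V(x)-\tau\ge\Psi(x)-\tau>s-5\tau.$$
Letting $\tau\downarrow0$ finishes the proof. □

**Theorem 3.4** (duality gap). *Let Assumptions 1.1 and 3.1 hold, and define $\gamma\in[0,+\infty]$ by*

$$\gamma=\lim_{\epsilon\downarrow0}\ \sup\{x\cdot y\mid V(x)\le\epsilon,\ W(y)\le\epsilon\}. \tag{3.4}$$

*Then*

$$\sup\{W^*(x)-V(x)\mid V(x)<\infty\}=\gamma. \tag{3.5}$$

*Thus every normalized solution lies between $V$ and $V+\gamma$, and no smaller constant has this property. The statements in Theorem 2.1 hold if and only if $\gamma=0$.*

*Proof.* For $a,b>0$, let
$$\Gamma(a,b)=\sup\{x\cdot y-V(x)-W(y)\mid V(x)\le a,\ W(y)\le b\}.$$
The left side of (3.5) is $\sup_{a,b}\Gamma(a,b)$, while $\Gamma(\epsilon,\epsilon)\to\gamma$ as $\epsilon\downarrow0$. This settles the case $\gamma=+\infty$.

Let $\gamma$ be finite. Then $x\cdot y$ is bounded above on $\{V\le\epsilon\}\times\{W\le\epsilon\}$ for some $\epsilon>0$. By convexity, $\{V\le a\}\subset(a/\epsilon)\{V\le\epsilon\}$ for $a\ge\epsilon$, and likewise for $W$. So all $\Gamma(a,b)$ are finite.

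By Lemma 3.2 for $\overline H$ and by (1.4), $f=(W^b)^*$ is a convex subsolution with $f(0)=0$. Moreover,
$$\Gamma(a,b)=\sup_{V\le a}(f-V).$$
Lemma 3.3 shows that $\Gamma$ does not depend on $a$. By symmetry it does not depend on $b$, so it is identically $\gamma$. The remaining claims follow from Theorem 2.1. □

**Corollary 3.5.** *Let Assumptions 1.1 and 3.1 hold. If $C_0$ and $D_0$ are bounded, then*
$$\gamma=\max\{x\cdot y\mid x\in C_0,\ y\in D_0\}.$$
*In particular, if $H(x,0)<0<H(0,y)$ for all nonzero $x,y$, then (1.1) has exactly one normalized solution, and it is convex.*

*Proof.* By convexity, all sublevel sets of $V$ and $W$ are compact. They shrink to $C_0$ and $D_0$ as $\epsilon\downarrow0$. For the last statement, use (3.1). □

In general, the limit in (3.4) cannot be replaced by its value at $\epsilon=0$. For $n=1$ and $H(x,y)=\frac12y^2-xy$, we have $V=0$ and $W(y)=y^2/4$. Here $x\cdot y=0$ on $C_0\times D_0$, but $\gamma=+\infty$, and $x^2$ is a second solution.

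## 4. APPLICATIONS TO OPTIMAL CONTROL AND CONVEXITY

### 4.1. Convex problems and state constraints

The Hamiltonians of [12] are the finite concave-convex functions with
$$-\phi(x)-\alpha|x||y|\le H(x,y)\le\phi(y)+\alpha|x||y|,$$
where $\phi\ge0$ is finite and convex, and $\phi(0)=0$. We check that their truncations satisfy both of our assumptions.

Conditions (a), (b), and (d) are immediate. For (1.2), note that the concave function $h=H(\cdot,y)$ is at least $-c(1+|y|)$ on $(R+1)\mathbb B$, with $c$ independent of $y$. Take distinct $x,x'\in R\mathbb B$ with $h(x)\le h(x')$. If $h(x)>1$, the truncated values agree. Otherwise, extend the segment from $x'$ to $x$ by a unit length, to a point $z$. Concavity gives
$$\frac{h(x')-h(x)}{|x'-x|}\le h(x)-h(z)\le1+c(1+|y|).$$
This proves (1.2), and (1.3) is symmetric. Lastly, $H(\lambda x,y')\le\delta'$ implies $H(x,y')\le\delta'/\lambda$. By convexity in $y$, Assumption 3.1 holds with any $\delta'<\lambda\min\{\delta,1\}$.

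The value functions of [12] are the least convex normalized solutions [12, Corollary 2.5 and Lemma 2.6], so they coincide with ours. Consequently, every uniqueness result of [12] holds among all normalized viscosity solutions. Theorem 3.4 applies to that entire class, including Hamiltonians with unbounded saddle sets.

Unlike the concave-convex class, ours is closed under two useful operations. Let $K$ be a closed convex neighborhood of $0$, with gauge $\mu$, and consider

$$\min\{H(x,y),\ 1-\mu(x)\},\qquad\max\{H(x,y),\ \mu(y)-1\}. \tag{4.1}$$

A solution for the first Hamiltonian is $+\infty$ outside $K$, a supersolution for $H$ on $K$, and a subsolution for $H$ in the interior of $K$. This is the lsc form of Soner's boundary condition [18] for the state constraint $x(t)\in K$. The second Hamiltonian imposes a gradient constraint, as in singular control. Duality exchanges the two operations.

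**Corollary 4.1.** *Each operation in (4.1) preserves Assumptions 1.1 and 3.1, and enlarges neither $C_0$ nor $D_0$. Hence, if $H$ satisfies these assumptions, with $C_0,D_0$ bounded and $\gamma=0$, the statements in Theorem 2.1 remain true after any finite number of such operations.*

*Proof.* Assumption 1.1 is checked directly. By duality, it is enough to verify, for each operation, the first half of Assumption 3.1 and the claim about $C_0$.

For the first operation, decrease $\delta'$ below $1-\lambda$. If $x\notin K$, the new Hamiltonian is negative. If $x\in K$, the hypotheses in Assumption 3.1 reduce to those for $H$. Every supersolution for the new Hamiltonian is one for $H$, so $C_0$ does not grow.

For the second operation, decrease $\delta'$ below $\delta$ and use the convexity of $\mu$. Let $C$ be the new zero set. By Lemma 3.2, $I_C$ is a supersolution for the new Hamiltonian. If $y\in\partial I_C(x)$, then $\lambda y\in\partial I_C(x)$ and $\mu(\lambda y)<1$ for small $\lambda>0$. Thus $H(x,\lambda y)\ge0$, and $H(x,y)\ge0$ by (d). So $I_C$ is a supersolution for $H$, and $C\subset C_0$. □

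For example, take $\dot x=Ax+Bu$ with the cost $\frac12|Cx|^2+\frac12|u|^2$, and with $u$ restricted to a compact convex neighborhood of $0$. Optimal primal and dual arcs exist by [12, Corollary 2.3]. Those of zero cost satisfy $\dot x=Ax$, $Cx=0$, and $\dot y=-A^Ty$, $B^Ty=0$, respectively. If $(A,C)$ is observable and $(A,B)$ is controllable, then $C_0=D_0=\{0\}$. The state-constrained equation thus has a unique normalized solution for every $K$ as above. No inward-pointing condition on the boundary of $K$ is needed.

### 4.2. A regulator with a nonconvex cost

The system $\dot x=Ax+u$ with the cost $\psi(|x|)+\frac12|u|^2$ has the Hamiltonian

$$H(x,y)=\tfrac12|y|^2-y\cdot Ax-\psi(|x|). \tag{4.2}$$

Let $\psi$ be $C^2$, with $\psi(r)=r^2/2$ for $r\le10$, and with $r\le\psi'(r)\le2r$ and $\psi''(r)\ge-M$ for all $r\ge0$. Here $M\ge0$ is arbitrary, so the cost need not be convex.

**Corollary 4.2.** *Suppose that $\|A\|\le\epsilon\le1/4$ and $4\epsilon^2(M+1)<1$. Then (1.1) with the Hamiltonian (4.2) has exactly one normalized solution. This solution is convex and conjugate to $W$.*

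*Proof.* Fix $y$ and $|c|\le1$. We show that the compact set $S=\{x\mid H(x,y)\ge c\}$ is convex.

At a boundary point with $r=|x|\ge10$, the equation $H=c$ forces $|y|\le2r$. A unit vector orthogonal to $\nabla_xH$ then has a radial component of size at most $2\epsilon$. The second derivative of $-H(\cdot,y)$ in its direction is at least $1-4\epsilon^2(M+1)>0$. For $r<10$, the function $H(\cdot,y)$ is strictly concave. So $S$ is locally convex.

Each component of $S$ contains a critical point of $H(\cdot,y)$, and all critical points lie in the ball $\epsilon|y|\mathbb B$. If $\epsilon|y|\le10$, there is only one critical point. Otherwise $H\ge\frac38|y|^2>1$ on that ball. In both cases $S$ is connected, and hence convex by the Tietze-Nakajima theorem. Thus the truncation of $H$ satisfies (a).

We have $H(x,0)<0<H(0,y)$ for nonzero $x,y$. This gives (b) and, together with (a), also (d). The truncation is constant when one variable is bounded and the other is large, which gives (c).

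For the same reason, Assumption 3.1 reduces by compactness to the case $\delta'=0$. For $H$, that case follows from (d) and convexity in $y$. For $\overline H$, suppose that $H(x',\lambda y)\ge0$ and $H(x'',y)>0$. Then $y\ne0$, and strict convexity in $y$ gives $H(x',y)>0$. By (a), $H((x'+x'')/2,y)>0$. Corollary 3.5 now applies. □

### 4.3. Separable Hamiltonians

Let $H(x,y)=h(y)-g(x)$, where $g,h\ge0$ are continuous, quasiconvex, and vanish at $0$. Assumption 1.1 always holds. Suppose also that

$$g(\lambda x)<g(x)\ \text{ if }g(x)>0,\qquad h(\lambda y)<h(y)\ \text{ if }h(y)>0,\qquad0<\lambda<1. \tag{4.3}$$

Then Assumption 3.1 holds as well. Indeed, take $\delta'$ below the minimum of $g(x)-g(\lambda x)$ over $\{|x|\le R,\ g(x)\ge\delta\}$. Both $h(y')$ and $h(y'')$ are then less than $g(x)$, and quasiconvexity of $h$ applies. The argument for $\overline H$ is symmetric.

The indicator of $\{g=0\}$ is a supersolution, so $C_0=\{g=0\}$ by (3.1). Likewise $D_0=\{h=0\}$. When these sets are bounded, Corollary 3.5 gives the duality gap directly from the data. When they are trivial, we find that one nested family of convex bodies is carried onto another by a unique subdifferential.

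**Corollary 4.3.** *Let $g,h$ be as above and satisfy (4.3). Suppose that they vanish only at $0$ and tend to $+\infty$ at infinity. Then there is exactly one finite convex function $f$ with $f(0)=0$ such that*
$$\partial f(\{g=t\})=\{h=t\}\quad\text{for every }t\ge0.$$
*If the sets $\{g=t\}$ and $\{h=t\}$ contain no segments, then $\nabla f$ exists and is a homeomorphism of $\mathbb R^n$.*

*Proof.* On the graph of $\partial V$ we have $h(y)=g(x)$. So $\partial V$ and its inverse are maximal monotone and bounded on bounded sets, and hence are defined everywhere. Thus $f=V$ has the required property. Any other such $f$ has $\partial f(0)=\{0\}$, so it is a normalized solution, and equals $V$ by Corollary 3.5.

Under the last hypothesis, the convex sets $\partial V(x)$ and $\partial V^*(y)$ are singletons. Both functions are then $C^1$, with mutually inverse gradients. □

Finally, for the eikonal equation the mechanism described in Section 1.1 works in any Banach space. The slope of $f$ is
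$$s_f(x)=\limsup_{z\to x}\frac{\max\{f(x)-f(z),0\}}{\|x-z\|}.$$
Extending a result of [3], Boulmezaoud, Daniilidis, and Lê [4] proved that a continuous function, bounded below, is convex if $s_f^m$ is convex for some $m\ge1$. For finite slopes, convexity of the sublevel sets is already enough.

**Proposition 4.4.** *Let $f$ be a continuous real function on a Banach space, bounded below. If $s_f$ is finite and quasiconvex, then $f$ is convex.*

*Proof.* We may assume that $f\ge0$. For a pair $(x_1,x_2)$, write
$$\bar x=\tfrac12(x_1+x_2),\qquad r=\|x_1-x_2\|,\qquad\sigma=\max\{s_f(x_1),s_f(x_2)\}.$$
If $f$ is not convex, then for some $\lambda\in(0,1)$ and $c>0$ the closed set
$$E=\{(x_1,x_2)\mid2\lambda f(\bar x)-f(x_1)-f(x_2)\ge c\}$$
is nonempty. By quasiconvexity, $s_f\le\sigma$ on $[x_1,x_2]$, so $f$ is $\sigma$-Lipschitz on that segment. Hence $c\le\sigma r$ on $E$.

Take a pair in $E$ with, say, $s_f(x_1)=\sigma$. Choose $z_i\to x_1$ with
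$$f(z_i)=f(x_1)-(\sigma+o(1))t_i,\qquad t_i=\|z_i-x_1\|>0.$$
Replacing $x_1$ by $z_i$ lowers $2\lambda f(\bar x)$ by at most $(\lambda\sigma+o(1))t_i$. So $(z_i,x_2)\in E$ for large $i$. The same replacement lowers
$$\Phi(x_1,x_2)=f(x_1)+f(x_2)+\tfrac c2\log(1+r)$$
by at least $(c/(2r)-o(1))t_i$. Thus, in the sum norm, the slope of $\Phi$ restricted to $E$ is at least $c/(2r)$.

By Ekeland's principle [6], $\Phi$ has a minimizing sequence in $E$ along which this slope tends to $0$. But $r$ is bounded along any minimizing sequence, a contradiction. □
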